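# Qubits, Coherence Time and Regret in Quantum Kernelized Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much quantum hardware a given speedup requires in kernelized contextual bandits. Contexts are drawn independently from a known distribution, and the quantum reward oracle of the chosen arm may be called $\Theta(\log T)$ times per context. The player has unlimited classical memory. It can carry only $M=\Omega(\log T)$ qubits between rounds, and must measure them at least once every $\tau$ rounds. For every Mercer kernel with bounded eigenfunctions and eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and any fixed number of arms, we prove that the minimax regret is
$$\max_{D\ge1}\ \min\Big\{T\sqrt{\lambda_D},\ \sqrt{DT},\ D\sqrt{T/\tau+D/M}\Big\}$$
up to logarithmic factors and an additive constant. If $\lambda_n\asymp n^{-\beta}$, there is no polynomial quantum advantage until $\tau$ exceeds $T^{1/(\beta+1)}$. With unlimited coherence, logarithmically many qubits give regret $\widetilde\Theta(T^{3/(\beta+3)})$, while the best rate $\widetilde\Theta(T^{2/(\beta+2)})$ requires polynomially many. The lower bound rests on a new bound for the information gain of any learner with limited quantum memory.

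## 1 INTRODUCTION

Coherent access to rewards can reduce the regret of a bandit algorithm from $\sqrt T$ to $\mathrm{poly}(\log T)$. Wan et al. [2023] proved this for multi-armed and linear bandits. Dai et al. [2023] and Hikima et al. [2024] treated rewards in a reproducing kernel Hilbert space (RKHS). Liu et al. [2026a,b] recently gave nearly matching lower bounds for the multi-armed and linear cases. All these results concern a fixed action set and an unrestricted quantum computer.

Hikima et al. [2024] name the need for a fault-tolerant machine as a limitation of their method, and their analysis suggests a way to quantify it. Their algorithm runs in $m$ stages, each ending with a measurement. Each stage adds exactly $\log 2$ to their weighted information gain, and the regret is about $m^{3/2}$. A machine with more qubits could extract many bits per stage. A machine with a short coherence time is forced to use many stages. How does the optimal regret depend on these two resources?

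We answer this question for the contextual problem, the setting in which Valko et al. [2013] studied kernelized UCB. Here a player cannot run quantum Monte Carlo (QMC) to high accuracy on one oracle, because that oracle disappears with its context. Any substantial speedup must come from quantum information stored across contexts.

Table 1: Minimax regret at three corners of the tradeoff, up to logarithmic factors (Corollary 5.3).

| Resources | $\lambda_n\asymp n^{-\beta}$ | Linear, dimension $d\le\sqrt T$ | Exponential eigendecay |
|---|---|---|---|
| $\tau=1$ (classical rate) | $T^{\frac{\beta+2}{2\beta+2}}$ | $\sqrt{dT}$ | $\sqrt T$ |
| $\tau=T$, $M=\Theta(\log T)$ | $T^{\frac{3}{\beta+3}}$ | $d^{3/2}$ | $1$ |
| $\tau=T$, $M$ unlimited | $T^{\frac{2}{\beta+2}}$ | $d$ | $1$ |

**Contributions.** **(i) A characterization for each kernel.** Theorem 5.2 gives matching bounds jointly in the horizon, the number of qubits and the coherence time. It assumes no particular eigendecay. To our knowledge, it is the first tight tradeoff between regret and the number of qubits in the reward oracle model. **(ii) Information gain under limited quantum memory.** Proposition 5.4 holds for arbitrary function classes and adaptive players. For rewards within $\epsilon$ of $1/2$, it implies that $M$ qubits collect $\widetilde O(T\epsilon^2+(T\epsilon)^{2/3}M^{1/3})$ bits in $T$ rounds. **(iii) An algorithm for the whole tradeoff.** It stores a random sketch of a weighted regression problem in the phases of its qubits.

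Proofs are in the appendix.

## 2 PRELIMINARIES OF QUANTUM COMPUTATION

Throughout, $T\ge3$, logarithms are natural, and $\ell=\log T$.

### 2.1 BASICS OF QUANTUM INFORMATION

Suppose that a system $Q$ is in state $\rho_y$ when a classical variable $X$ equals $y$. The *Holevo information* is $I(X;Q)=\mathbb E\,\mathrm D(\rho_X\|\bar\rho)$, where $\bar\rho=\mathbb E\rho_X$ and $\mathrm D$ is the quantum relative entropy. It obeys the chain rule and the data processing inequality. It is at most $\log\dim Q$, and at most the entropy of $X$.

The *Bures distance* $\mathrm B(\rho,\rho')$ is the least Euclidean distance between purifications of $\rho$ and $\rho'$. It is a metric. See Wilde [2017] for background.

### 2.2 READING OUT A SUM OF MEANS

We use the reward oracles of Hikima et al. [2024]. Such an oracle is a unitary $\mathcal O$ for which the last qubit of $\mathcal O|0\rangle$ reads $1$ with probability equal to the mean reward. A *call* applies $\mathcal O$ or $\mathcal O^\dagger$, possibly controlled.

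The following subroutine replaces QMC. It is a version of Jordan's [2005] algorithm, with means converted into phases as in Gilyén et al. [2019].

**Lemma 2.1.** *There is an absolute constant $C_0$ with the following property. Let $r\le T$. Suppose that at most $T$ oracles with means $\frac12+f_t$ arrive one at a time, each with a known vector $u_t\in\mathbb R^r$ satisfying $\|u_t\|\le4\sqrt\ell$. With at most $C_0\ell$ calls to each oracle and $C_0r\ell$ stored qubits, one can output a vector whose law is within total variation $O(T^{-4})$ of $\mathcal N(\sum_tu_tf_t,\ I_r)$.*

## 3 PROBLEM FORMULATION

### 3.1 QUANTUM BANDITS WITH LIMITED HARDWARE

There are $K\ge2$ arms. The contexts $x_1,\dots,x_T\in\mathcal X$ are independent with a known law $\nu$. Arm $a$ at context $x$ has an oracle $\mathcal O_{x,a}$ with mean $\frac12+f_a(x)\in[0,1]$.

**Definition 3.1.** An *$(M,\tau,q)$-player* has an unlimited classical record and a register of $M$ qubits. We denote them after round $t$ by $C_t$ and $Q_t$. The record contains a private random seed, all past contexts and all measurement outcomes.

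1. In round $t$ the player sees $x_t$ and selects an arm $a_t$, possibly by a measurement. It then makes at most $q$ calls to $\mathcal O_{x_t,a_t}$.
2. Within a round it may use any finite amount of extra workspace, any unitaries, and any measurements with finitely many outcomes. Only $C_t$ and $Q_t$ survive the round.
3. At the end of a round it may *reset* the register to $|0\rangle$, after measuring it as it wishes. This decision may be adaptive and is recorded in $C_t$. Time $0$ is a reset, and any $\tau$ consecutive times contain a reset.

The cumulative regret is $R(T)=\sum_{t\le T}(\max_af_a(x_t)-f_{a_t}(x_t))$. Charging regret per call, as is done for fixed action sets, changes it by at most a factor $q$.

### 3.2 MEAN REWARD FUNCTIONS AND MERCER'S THEOREM

Let $k$ be a continuous kernel on a compact metric space $\mathcal X$, and let $\nu$ have full support. Mercer's theorem gives $k(x,x')=\sum_i\lambda_i\psi_i(x)\psi_i(x')$ with $\lambda_1\ge\lambda_2\ge\cdots$. The $\psi_i$ are orthonormal in $L_2(\nu)$, and the $\sqrt{\lambda_i}\psi_i$ form an orthonormal basis of the RKHS $\mathcal H_k$. Beyond the rank of $k$ we put $\lambda_i=0$.

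We assume $\|f_a\|_{\mathcal H_k}\le S$ for every arm. The minimax regret $R^*$ is the infimum over $(M,\tau,q)$-players of the supremum of $\mathbb ER(T)$ over these functions and their oracles. Define
$$\Gamma(D)=\min\Big\{\sqrt{DT},\ D\sqrt{T/\tau+D/M}\Big\},\qquad \Psi=\max_{D\ge1}\min\big\{T\sqrt{\lambda_D},\ \Gamma(D)\big\}.$$

## 4 AN ELIMINATION ALGORITHM AND CONFIDENCE INTERVAL

### 4.1 PROPOSED METHOD

Assume $M,q\ge C_0\ell$. Fix $1\le D\le T$ with $\lambda_D>0$, write $\psi=(\psi_1,\dots,\psi_D)^\top$, and set
$$\epsilon=S\sqrt{\lambda_{D+1}}+\frac{\Gamma(D)}T,\qquad r=\min\Big\{D,\Big\lfloor\frac M{C_0\ell}\Big\rfloor\Big\},$$
$$b=\Big\lceil\frac T\tau+\frac{2^{15}\ell^3D}r\Big\rceil,\qquad w=\min\{\sqrt b,\ 1/\epsilon\}.$$

The subroutine $\mathrm{Estimate}(a,E,n)$ learns $f_a$ on a set $E\subseteq\mathcal X$. It lasts $n$ rounds, during which arm $a$ is played whenever $x_t\in E$. With $\rho=n\epsilon/w$, it first finds a matrix $V$ and a function $\sigma$ satisfying
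$$V=\rho I+\frac nw\int_E\frac{\psi\psi^\top}{\sigma(1+\sigma)}\,d\nu,\qquad \sigma(x)=\epsilon+\|V^{-1/2}\psi(x)\|.\tag{1}$$
Put $\varphi=\mathbf 1_EV^{-1/2}\psi$ and $z=\varphi/(\sigma(1+\sigma))$. Then $\|\varphi\|\le\sigma$ and $\|z\|\le1$. A subscript $t$ denotes evaluation at $x_t$.

The $n$ rounds are split into $b$ consecutive, possibly empty, stages of length at most $\lceil n/b\rceil$. Each stage $B$ draws an $r\times D$ matrix $G_B$ with independent uniform entries $\pm r^{-1/2}$. A round with $x_t\in E$ is handled in one of two ways.

- If $\sigma_t\ge1/w$, the round is *direct*. Lemma 2.1, applied within the round, gives a noisy value of $f_a(x_t)$. Its design row is $\varphi_t^\top$.
- If $\sigma_t<1/w$, the round is *stored*. It is fed to Lemma 2.1 with $u_t=G_Bz_t$, or skipped if $\|u_t\|>4\sqrt\ell$. The register is read and reset when the stage ends. The design rows of this readout are $G_B\sum_tz_t\varphi_t^\top$, summed over the stored rounds of $B$.

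Stack the design rows into $\mathbf X$ and the observations into $\mathbf y$, and put $H=\rho V^{-1}+\mathbf X^\top\mathbf X$. For $x\in E$ the subroutine returns
$$\hat f(x)=\mathrm{clip}_{[-1/2,1/2]}\big(\varphi(x)^\top H^{-1}\mathbf X^\top\mathbf y\big),\qquad W(x)=\min\{1,\ 7\sqrt\ell\,\sigma(x)\}.$$

**Algorithm 1** (stop after $T$ rounds). Start with $\mathcal A_0(x)=\{1,\dots,K\}$. For epochs $j=0,1,\dots$:

1. For each arm $a$ in turn, run $\mathrm{Estimate}(a,\{x:a\in\mathcal A_j(x)\},2^j)$ to obtain $\hat f_{j,a}$ and $W_{j,a}$. When $a\notin\mathcal A_j(x_t)$, play any arm of $\mathcal A_j(x_t)$.
2. Let $\mathcal A_{j+1}(x)$ consist of those $a\in\mathcal A_j(x)$ for which
$$\hat f_{j,a}(x)+W_{j,a}(x)\ge\max_{a'\in\mathcal A_j(x)}\big(\hat f_{j,a'}(x)-W_{j,a'}(x)\big).$$

The algorithm stores at most $M$ qubits, and no stage is longer than $\tau$.

### 4.2 CONFIDENCE INTERVAL

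Truncation to $D$ eigenfunctions is controlled only in $L_2(\nu)$, so the intervals $\hat f\pm W$ may fail at some contexts. We bound the average amount by which they fail.

**Proposition 4.1.** *Let $n\le T$ and $\epsilon\le1/(32\ell)$. Then (1) has a solution, and*
$$\int_EW\,d\nu=O\Big(\sqrt\ell\Big(\epsilon+\frac{wD}n\Big)\Big),\qquad \mathbb E\int_E\big(|\hat f-f_a|-W\big)_+\,d\nu=O(\epsilon).$$

### 4.3 TRADEOFF PARAMETER

Both resources enter through the number of stages $b$. Coherence forces $b\gtrsim T/\tau$. A stage returns about $M$ numbers and $D$ are needed, which forces $b\gtrsim D/M$. Signals add in amplitude within a stage and in power across stages, so using $b$ stages multiplies the error by $\sqrt b$. This gives regret $D\sqrt b$.

When $w=1/\epsilon$, no round is stored. Ordinary reward samples could then replace the readouts, and the algorithm becomes classical.

## 5 REGRET ANALYSIS

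### 5.1 MAIN RESULTS

We use the boundedness conditions of Hikima et al. [2024].

**Assumption 5.1.** (a) $k(x,x)\le\bar k$ for all $x$. (b) $\|\psi_i\|_\infty\le\bar\psi$ for all $i$.

**Theorem 5.2.** *Let $M\ge1$ and $1\le\tau,q\le T$, and suppose that Assumption 5.1 holds. There are constants $c,C>0$, depending only on $S,\bar k,\bar\psi$, such that:*

1. *$R^*\ge c\,\Psi/(q\log T)-1$.*
2. *If $M,q\ge C_0\log T$, then $R^*\le CK^2\,\Psi\log^{7/2}T$. This part does not need (b).*

**Corollary 5.3.** *Fix $K$. Let $M,q\ge C_0\log T$, with $q$ polylogarithmic in $T$. Under Assumption 5.1, $1+R^*$ has the following orders, up to factors polylogarithmic in $T$.*

1. *If $\lambda_n\asymp n^{-\beta}$ with $\beta>1$, the order is*
$$\min\Big\{T^{\frac{\beta+2}{2\beta+2}},\ \ T\,(T\tau)^{-\frac{\beta}{2\beta+4}}+T\,(T^2M)^{-\frac{\beta}{2\beta+6}}\Big\}.$$
*For the Matérn kernel of smoothness $s$ and uniform contexts on $[0,1]^d$, this holds with $\beta=1+2s/d$, without assuming (b).*
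2. *If $\lambda_n\le C_1\exp(-C_2n^{\beta_e})$ for positive constants, the order is $\sqrt{T/\tau}$.*
3. *For the linear kernel, uniform contexts on $\{\pm d^{-1/2}\}^d$ and $T\ge d^2$, the order is $\min\{\sqrt{dT},\ d\sqrt{T/\tau+d/M}\}$.*

In the first case, the classical exponent cannot be improved when $\tau\le T^{1/(\beta+1)}$, however many qubits are available. Attaining the best rate $T^{2/(\beta+2)}$ requires both $\tau=\widetilde\Omega(T)$ and $M=\widetilde\Omega(T^{2/(\beta+2)})$. The number of qubits must therefore be as large as the optimal regret itself.

### 5.2 SKETCH OF THE PROOF

The upper bound follows from Proposition 4.1. For the lower bound, let $\mathcal R_y$ be the real one-qubit rotation with mean $\frac12+y$. Its angle is $\frac\pi4+\frac12\arcsin 2y$, so
$$\|\mathcal R_y-\mathcal R_{y'}\|\le2|y-y'|\qquad\text{for }|y|,|y'|\le\tfrac14.\tag{2}$$
In the *instance $f$*, arm 1 has oracle $\mathcal R_{f(x)}$ and every other arm has oracle $\mathcal R_0$. The central estimate does not involve a kernel.

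**Proposition 5.4** (Information gain). *Let $\zeta$ be a random variable with finite range. Let the functions $f_\zeta$ take values in a common set of at most $N$ points of $[-\frac14,\frac14]$, where $N\ge3$. Suppose that $\mathbb E\int f_\zeta^2\,d\nu\le\epsilon^2$ for some $\epsilon\ge1/N$, and put $\delta=50q\epsilon\sqrt{\log N}$. Then every $(M,\tau,q)$-player on the instance $f_\zeta$ satisfies, for all $t\le T$ and all integers $m\ge1$,*
$$I(\zeta;C_tQ_t)\le(m-1)\log N+3T\delta^2+2T\delta\min\Big\{\sqrt{\frac Mm},\ \frac{6\tau\delta}m\Big\}.$$

Its first ingredient is a continuity bound that does not depend on the dimension of the system.

**Lemma 5.5.** *Let $X$ take at most $N$ values, where $N\ge3$. Let $\chi,\chi'$ be the Holevo informations of finite-dimensional ensembles $(\rho_X)$ and $(\rho'_X)$. If $\mathbb E\,\mathrm B(\rho_X,\rho_X')^2\le\Delta^2$ and $\Delta\ge1/N$, then*
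$$\sqrt{\chi'}\le\sqrt\chi+20\Delta\sqrt{\log N}.$$

By this lemma, a round adds at most about $\delta^2+2\delta\sqrt\alpha$ to the information. Here $\alpha$ is what the *quantum* register already knows about the current mean, given the classical record.

One would like to argue that $M$ qubits, spread over $D$ degrees of freedom, give $\alpha\lesssim M/D$. This is false: if the record determines $f$ up to sign, one stored bit is informative at every context. We remove such correlations by conditioning, in the analysis only, on the values of $f$ at $j$ extra random contexts. The next context is distributed exactly like one more of these. Hence the values of $\alpha$ telescope in $j$, and some $j<m$ has $\alpha\le M/m$. A quadratic recursion along the same sequence gives the dependence on $\tau$.

Finally, for a random combination of $D$ eigenfunctions, the regret per round is $\Omega(\epsilon)$ until the information reaches $\Omega(D)$.

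## 6 LITERATURE OVERVIEW

### 6.1 COMPARISON TO QUANTUM BANDITS WITH A FIXED ACTION SET

Hikima et al. [2024] obtain regret $\widetilde O(T^{3/(1+\beta)})$ under polynomial eigendecay. Their player chooses where to evaluate the function and ours does not, so the exponents are not directly comparable. Their bound $m^{3/2}$ has the same form as our $D\sqrt b$ with one stage per dimension. Theorem 5.2 shows that, with contexts, this power $3/2$ is unavoidable for logarithmically many qubits and falls to $1$ as $M$ grows to $D$.

For linear bandits, Liu et al. [2026a,b] establish rates $\widetilde\Theta(d)$ for polynomially many fixed actions and $\widetilde\Theta(d^{3/2})$ for general fixed action sets. Their lower bounds allow quantum memory but do not depend on its size or lifetime. The preprint arXiv:2612.32696 finds that keeping quantum workspace across stages does not improve the multi-armed minimax rate in the regime it studies. Chen and Cai [2026] design quantum bandit algorithms for noisy hardware.

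### 6.2 RELATED WORK

Hu et al. [2024] estimate a common mean from oracles that may each be called logarithmically often, which is our form of access. Depth limits for a single mean are studied by Giurgica-Tiron et al. [2022] and Erle and Koczor [2026]. Chen et al. [2021] and Liu et al. [2023] prove quantum memory lower bounds for other learning problems, such as learning states and parities.

Several of our ingredients come from earlier work.

- Conditioning on random observations to remove correlations is the pinning technique [Montanari, 2008, Raghavendra and Tan, 2012], used for quantum states by Brandão and Harrow [2013].
- Lemma 5.5 is related to the metric property of the quantum Jensen–Shannon divergence [Virosztek, 2021]. Its proof uses the distributions of Nussbaum and Szkoła [2009].
- The passage from information to regret is a random access code bound in the spirit of Nayak [1999].
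- Equation (1) is a regularized form of $\ell_1$ Lewis weights [Cohen and Peng, 2015], and the matrices $G_B$ are standard sketches [Woodruff, 2014].
- Elimination with covariates appears in Perchet and Rigollet [2013].

## 7 CONCLUSION

We have determined, up to logarithmic factors, the minimax regret of quantum kernelized contextual bandits as a function of the spectrum, the number of qubits and the coherence time. The algorithm uses the context distribution, and we have not optimized its running time or its dependence on $K$. Unknown or adversarial context distributions are natural next cases. So is local noise on the stored qubits in place of a hard limit on their lifetime.

## References

- F. Brandão, A. Harrow. Product-state approximations to quantum ground states. STOC, 2013.
- S. Chen, J. Cotler, H.-Y. Huang, J. Li. Exponential separations between learning with and without quantum memory. FOCS, 2021.
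- Z. Chen, K. Cai. Towards noise-resilient quantum multi-armed and stochastic linear bandits. arXiv:2603.18431, 2026.
- M. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. STOC, 2015.
- Z. Dai et al. Quantum Bayesian optimization. NeurIPS, 2023.
- J. Erle, B. Koczor. Optimal and practical amplitude estimation at any depth. arXiv:2608.24434, 2026.
- A. Gilyén, S. Arunachalam, N. Wiebe. Optimizing quantum optimization algorithms via faster quantum gradient computation. SODA, 2019.
- T. Giurgica-Tiron et al. Low depth algorithms for quantum amplitude estimation. Quantum, 2022.
- Y. Hikima, K. Murao, S. Takemori, Y. Umeda. Quantum kernelized bandits. UAI, 2024.
- J. Hu et al. Quantum non-identical mean estimation: efficient algorithms and fundamental limits. arXiv:2405.12838, 2024.
- S. Jordan. Fast quantum algorithm for numerical gradient estimation. Phys. Rev. Lett., 2005.
- M. Liu, Z. Li, J. Lui. Quantum multi-armed bandits and linear bandits: lower bounds and algorithms. arXiv:2608.14319, 2026a.
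- M. Liu, Z. Li, J. Lui. Regret bounds for quantum linear bandits. arXiv:2611.15237, 2026b.
- Q. Liu, R. Raz, W. Zhan. Memory-sample lower bounds for learning with classical-quantum hybrid memory. STOC, 2023.
- G. H. Low, I. Chuang. Hamiltonian simulation by qubitization. Quantum, 2019.
- A. Montanari. Estimating random variables from random sparse observations. Eur. Trans. Telecommun., 2008.
- A. Nayak. Optimal lower bounds for quantum automata and random access codes. FOCS, 1999.
- M. Nussbaum, A. Szkoła. The Chernoff lower bound for symmetric quantum hypothesis testing. Ann. Statist., 2009.
- On regret bounds of quantum bandit algorithms. arXiv:2612.32696, 2026.
- V. Perchet, P. Rigollet. The multi-armed bandit problem with covariates. Ann. Statist., 2013.
- P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.
- G. Santin, R. Schaback. Approximation of eigenfunctions in kernel-based spaces. Adv. Comput. Math., 2016.
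- J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- M. Valko et al. Finite-time analysis of kernelised contextual bandits. UAI, 2013.
- D. Virosztek. The metric property of the quantum Jensen–Shannon divergence. Adv. Math., 2021.
- Z. Wan et al. Quantum multi-armed bandits and stochastic linear bandits enjoy logarithmic regrets. AAAI, 2023.
- H. Wendland. *Scattered Data Approximation*. Cambridge, 2004.
- M. Wilde. *Quantum Information Theory*. Cambridge, 2017.
- D. Woodruff. Sketching as a tool for numerical linear algebra. Found. Trends Theor. Comput. Sci., 2014.

# APPENDIX

## A CITED TOOLS

**(T1) Matrix Chernoff bounds** [Tropp, 2012]. Let $Z$ be a sum of independent positive semidefinite $D\times D$ matrices, each of norm at most $L$.

- If $\mathbb EZ\succeq\mu I$, then $Z\succeq\frac\mu2I$ except with probability $De^{-\mu/(8L)}$. A deterministic positive semidefinite summand of any size is allowed here, since it can be split into small pieces.
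- If $s\ge2e\|\mathbb EZ\|$, then $\|Z\|\le s$ except with probability $D2^{-s/L}$.

**(T2) Rademacher series** [Tropp, 2012]. For Hermitian $L,H_i$ and independent uniform signs $\zeta_i$,
$$\mathbb E\operatorname{Tr}\exp\Big(L+\sum_i\zeta_iH_i\Big)\le\operatorname{Tr}\exp\Big(L+\tfrac12\sum_iH_i^2\Big).$$

**(T3) Hamiltonian simulation, scalar case** [Low and Chuang, 2019]. Let $U$ be unitary with $\langle0|U|0\rangle=h\in\mathbb R$. For $s\in\mathbb R$ and $\eta\in(0,\frac12)$, a circuit with $O(|s|+\log(1/\eta))$ controlled uses of $U$ and $U^\dagger$ maps $|0\rangle$ to within $\eta$ of $e^{-ish}|0\rangle$. Its other gates depend only on $s$ and $\eta$.

## B PROOFS OF THE UPPER BOUND

### B.1 PROOF OF LEMMA 2.1

First consider the state $g(p)=(2/\pi)^{r/4}e^{-\|p\|^2}$ in $L_2(\mathbb R^r)$. Multiplying by $e^{i\langle u_t,p\rangle f_t}$ for each $t$ gives $g(p)e^{i\langle\Sigma,p\rangle}$, where $\Sigma=\sum_tu_tf_t$. The squared modulus of its Fourier transform is the density of $\mathcal N(\Sigma,I_r)$.

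To use finitely many qubits, divide $[-T,T]^r$ into cubes of side $T^{-10}$. The functions constant on these cubes form a register of $O(r\ell)$ qubits. Start from the normalized projection of $g$, and evaluate each phase at the center of its cube. Since $\|\Sigma\|=O(T\sqrt\ell)$, the final state changes by $O(T^{-5})$.

The unitary $\mathcal O^\dagger Z\mathcal O$, with the Pauli matrix $Z$ acting on the last qubit, has top-left entry $-2f_t$. By (T3), $O(\ell)$ calls implement the required phase to error $T^{-10}$ whenever $|\langle u_t,p\rangle|\le20\ell$. The gates between calls are controlled on $p$, and the workspace is then discarded. For other $p$ we do nothing. Under $|g|^2$ the variable $\langle u_t,p\rangle$ is a centered Gaussian with variance at most $4\ell$, so these $p$ carry amplitude $O(T^{-10})$. The errors add over the rounds.

The Fourier measurement restricts to a measurement on the finite register. Record its outcome on a grid of spacing $T^{-10}$ in $[-T^3,T^3]^r$, with one extra outcome for the complement. Output a uniform point of the recorded cell. This last step changes the law by $O(T^{-5})$ in total variation. ∎

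### B.2 PROOF OF PROPOSITION 4.1

**Existence.** Start from $\sigma\equiv\epsilon$ and iterate the two equations in (1). Increasing $\sigma$ decreases $V$, which increases the next $\sigma$. The iterates therefore increase pointwise, and they are bounded by $\epsilon+\|\psi\|/\sqrt\rho$. By dominated convergence, their limit solves (1). Conjugating by $V^{-1/2}$ gives
$$\rho V^{-1}+\frac nw\int z\varphi^\top d\nu=I.\tag{3}$$

**Width.** If $x\in E$ and $\sigma\ge2\epsilon$, then $\|\varphi\|\ge\sigma/2$, so $z^\top\varphi\ge\min\{1,\sigma\}/8$. Taking the trace of (3) yields $\int_E\min\{1,\sigma\}\,d\nu\le2\epsilon+8wD/n$. This is the first claim.

**The design is well conditioned.** We show that $H\succeq I/8$ except with probability $O(T^{-3})$. Note that $w\ge32\ell$. Also, stored rounds can occur only if $w=\sqrt b$, because $\sigma\ge\epsilon$. Put
$$A_B=\frac1w\sum_{t\in B\text{ stored}}z_t\varphi_t^\top,\qquad P=\rho V^{-1}+\sum_{t\text{ direct}}\varphi_t\varphi_t^\top.$$
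Then $H=P+w^2\sum_BA_BG_B^\top G_BA_B$.

Each matrix $z_t\varphi_t^\top/w$ is positive semidefinite with norm at most $1/w$. In a direct round it is dominated by $\varphi_t\varphi_t^\top$. By (3) and (T1), $P+\sum_BA_B\succeq I/2$ except with probability $T^{-3}$. On that event, every unit vector $v$ satisfies
$$v^\top\mathbb E[H\mid\text{contexts}]\,v=v^\top Pv+w^2\sum_B\|A_Bv\|^2\ge v^\top Pv+\Big(\sum_Bv^\top A_Bv\Big)^2\ge\frac14.\tag{4}$$
The middle step is Cauchy–Schwarz over the $b$ stages.

Each summand of $A_B$ has norm at most $\sigma_t/w\le1/b$. If $n\ge b$, then (3) gives $\mathbb EA_B\preceq(2/b)I$. If $n<b$, then $A_B$ has at most one summand. In both cases, by (T1) and a union bound, $\|A_B\|\le12\ell/b$ for all $B$ except with probability $T^{-3}$.

Condition on contexts for which both events hold. The rows of the matrices $wG_BA_B$ are independent, with squared norms at most
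$$\frac{w^2\|A_B\|^2D}r\le\frac{144\,\ell^2D}{br}\le\frac1{128\,\ell}.$$
By (4) and (T1), $H\succeq I/8$ except with probability $T^{-3}$.

**Truncation error.** Write $f_a=\theta^\top\psi+h$, with $h$ orthogonal to $\psi_1,\dots,\psi_D$. Then $\|\theta\|\le1$ and $\|h\|_{L_2}\le S\sqrt{\lambda_{D+1}}\le\epsilon$.

By Hoeffding's inequality for each coordinate of $u_t$, no round is skipped except with probability $O(T^{-3})$. By Lemma 2.1, at a cost of $O(T^{-3})$ in total variation, we may assume
$$\mathbf y=\mathbf XV^{1/2}\theta+\mathbf h+\xi.$$
Here $\xi$ is a standard Gaussian vector, independent of the contexts and sketches. The vector $\mathbf h$ has an entry $h_t$ for each direct round and a block $G_B\sum_{t\in B\text{ stored}}z_th_t$ for each stage.

Let $\bar z=\int_{\{\sigma<1/w\}}zh\,d\nu$. For a unit vector $v$, Cauchy–Schwarz and (3) give
$$(v^\top\bar z)^2\le\int v^\top z\varphi^\top v\,d\nu\cdot\int\frac{h^2}\sigma\,d\nu\le\frac{w\epsilon}n.$$
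We have $\mathbb EG_B^\top G_B=I$, and at most $n^2/b$ ordered pairs of distinct rounds share a stage. Hence
$$\mathbb E\|\mathbf h\|^2\le n\epsilon^2+\frac{n^2}b\|\bar z\|^2\le2\rho,$$
using $w\le1/\epsilon$ and $w^2\le b$.

**Coverage.** Before clipping, the error at $x\in E$ is
$$\varphi^\top H^{-1}\mathbf X^\top\xi+\varphi^\top v-h,\qquad v=H^{-1}\big(\mathbf X^\top\mathbf h-\rho V^{-1/2}\theta\big).$$
Suppose that $H\succeq I/8$. The first term is conditionally Gaussian with variance at most $8\sigma^2$. It exceeds $6\sqrt\ell\sigma$ in absolute value with probability at most $2T^{-2}$.

Both $H^{-1/2}\mathbf X^\top$ and $\sqrt\rho\,H^{-1/2}V^{-1/2}$ are contractions, so $\|v\|^2\le16(\|\mathbf h\|^2+\rho)$.

The excess $(|\hat f-f_a|-W)_+$ is always at most $1$, and it vanishes where $W=1$. Elsewhere $\sigma<1$, and outside the Gaussian tail event the excess is at most
$$|h|+(|\varphi^\top v|-\sigma)_+\le|h|+\frac{(\varphi^\top v)^2}{4\sigma}\le|h|+\tfrac12v^\top z\varphi^\top v.$$
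By (3), the integral of this bound is at most $\epsilon+\frac w{2n}\|v\|^2$. The expected excess is therefore at most $25\epsilon+O(T^{-2})$. This is $O(\epsilon)$, because $\epsilon\ge1/T$. ∎

### B.3 PROOF OF THEOREM 5.2, PART 2

Let $D\ge0$ be the least integer with $\Gamma(D+1)\ge T\sqrt{\lambda_{D+1}}$. Then $T\sqrt{\lambda_{D+1}}\le\Psi$. If $D\ge1$, minimality also gives $\lambda_D>0$ and $\Gamma(D)\le\Psi$.

If $D=0$, every player has regret at most $2KST\sqrt{\lambda_1}\le2KS\Psi$. If $D>T$ or $\epsilon>1/(32\ell)$, the bound $R(T)\le T$ suffices. Otherwise, run Algorithm 1 with this $D$.

Fix a context. Put $e_{j,a}=(|\hat f_{j,a}-f_a|-W_{j,a})_+$, and set $e_{j,a}=W_{j,a}=0$ for $a\notin\mathcal A_j$. Let $f_j^*=\max_{a\in\mathcal A_j}f_a$.

The arm with the largest lower confidence limit always survives. Comparing it with an eliminated best arm gives $f_j^*-f^*_{j+1}\le\sum_ae_{j,a}$. For any $a'\in\mathcal A_{j+1}$, the survival rule gives $f_j^*-f_{a'}\le\sum_a(2W_{j,a}+e_{j,a})$. Thus a round of epoch $j+1$ has regret at most
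$$\sum_{i\le j}\sum_ae_{i,a}+2\sum_aW_{j,a}.$$

Apply Proposition 4.1 to each run of the subroutine, conditionally on the history before that run. The expectation of the last display is $O(K\ell\epsilon+K\sqrt\ell\,wD\,2^{-j})$. Epoch $j+1$ has $K2^{j+1}$ rounds and there are $O(\ell)$ epochs, so
$$\mathbb ER(T)=O\big(K+K\ell\,T\epsilon+K^2\ell^{3/2}wD\big).$$

We have $T\epsilon\le(S+1)\Psi$ and $\Psi\ge\Gamma(D)\ge1$. If $\Gamma(D)=\sqrt{DT}$, then $wD\le D/\epsilon\le\Gamma(D)$. Otherwise $wD\le D\sqrt b=O(\ell^2\Gamma(D))$, since $b=O(\ell^4(T/\tau+D/M))$. ∎

## C PROOFS OF THE LOWER BOUND

### C.1 PROOF OF LEMMA 5.5

By continuity we may assume that every $\rho'_y$ is invertible. Put $\eta=N^{-2}$ and $\delta_0=\Delta\sqrt{\log N}$. Define $\omega_y=(1-\eta)\rho_y'+\eta\bar\rho'$. This ensemble has mean $\bar\omega=\bar\rho'$. Call its Holevo information $\tilde\chi$.

**Smoothing costs little.** Revealing which mixture component was used raises the information from $\tilde\chi$ to $(1-\eta)\chi'$. The increase is at most the entropy of this choice, which is at most $\eta\log(e/\eta)$. Since $\chi'\le\log N$,
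$$\chi'\le\tilde\chi+4\delta_0^2.\tag{5}$$
Moreover $\mathrm B(\rho'_y,\omega_y)\le\sqrt{2\eta}$, so $\mathbb E\,\mathrm B(\rho_X,\omega_X)^2\le(2.5\Delta)^2$.

**Linearization.** Let $L_y=\log\omega_y-\log\bar\omega$. Operator monotonicity of the logarithm gives $L_y\succeq-2\log N\cdot I$. Joint convexity of the relative entropy gives
$$\chi-\mathbb E\operatorname{Tr}\rho_XL_X=\mathbb E\,\mathrm D(\rho_X\|\omega_X)-\mathrm D(\bar\rho\|\bar\omega)\ge0.$$
Hence $\tilde\chi-\chi\le\mathbb E\operatorname{Tr}(\omega_X-\rho_X)L_X$.

Take purifications $u$ of $\omega_y$ and $u-v$ of $\rho_y$ with $\|v\|=\mathrm B(\rho_y,\omega_y)$. Then
$$\operatorname{Tr}(\omega_y-\rho_y)L_y=2\operatorname{Re}\langle v,L_yu\rangle-\langle v,L_yv\rangle\le2\|v\|\sqrt{\operatorname{Tr}\omega_yL_y^2}+2\|v\|^2\log N.$$
By Cauchy–Schwarz,
$$\tilde\chi-\chi\le5\Delta\sqrt{\mathbb E\operatorname{Tr}\omega_XL_X^2}+12.5\,\delta_0^2.\tag{6}$$

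**The second moment.** Let $(s_i,u_i)$ and $(t_j,v_j)$ be the eigenpairs of $\omega_y$ and $\bar\omega$. Give $(i,j)$ probability $t_j|\langle u_i,v_j\rangle|^2$, write $\mathbb E'$ for the corresponding mean, and let $\Lambda=s_i/t_j$. Expanding in these bases gives
$$\operatorname{Tr}\omega_yL_y^2=\mathbb E'[\Lambda\log^2\Lambda],\qquad \mathrm D(\omega_y\|\bar\omega)=\mathbb E'[\Lambda\log\Lambda-\Lambda+1].$$
Also $\mathbb E'\Lambda^2=\operatorname{Tr}\omega_y^2\bar\omega^{-1}\le1/\mathbb P(X=y)$, because $\mathbb P(X=y)\,\omega_y\preceq\bar\omega$.

For real $s$ we have $s^2\le(2+s_+)(s-1+e^{-s})$. For $s\le0$ this follows from Taylor's formula. For $s>0$ the difference is $s-2+(2+s)e^{-s}$, which vanishes at $0$ and is increasing.

Use this inequality with $s=\log\Lambda$ when $\Lambda\le N^6$, and use $\log^2\Lambda\le3\sqrt\Lambda$ otherwise. This gives
$$\Lambda\log^2\Lambda\le8\log N\,(\Lambda\log\Lambda-\Lambda+1)+3N^{-3}\Lambda^2.$$
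Averaging over $(i,j)$ and $X$ yields $\mathbb E\operatorname{Tr}\omega_XL_X^2\le8\tilde\chi\log N+3N^{-2}$.

Substituting in (6) gives $\tilde\chi\le\chi+15\delta_0\sqrt{\tilde\chi}+22\delta_0^2$. Hence $\sqrt{\tilde\chi}\le\sqrt\chi+17\delta_0$, and (5) completes the proof. ∎

### C.2 PROOF OF PROPOSITION 5.4

Draw $x'_1,x'_2,\dots$ from $\nu$, independently of everything else, and let $Y_j=(x'_i,f_\zeta(x_i'))_{i\le j}$. The player never sees them. Define
$$\kappa_j=\frac1T\sum_{t=0}^{T-1}I(\zeta;Q_t\mid C_t,Y_j),\qquad\alpha_j=\kappa_j-\kappa_{j+1}.$$
The register has $M$ qubits, so $0\le\kappa_j\le M$.

For classical $Z$, let $I_Z$ denote information computed under the conditional law given $Z$. It is a random variable whose mean is the conditional information. Fix $j$ and put $\chi_t=I_{C_t,Y_j}(\zeta;Q_t)$.

**Step 1: one round.** Let $Z=(C_{t-1},Y_j,x_t)$ and $X=f_\zeta(x_t)$. Let $o_t$ be the outcomes of round $t$, so that $C_t=(C_{t-1},x_t,o_t)$.

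Given $Z$, the round is a channel $\Phi_X$ from $Q_{t-1}$ to $o_tQ_t$, and it depends on $\zeta$ only through $X$. Data processing gives $I_Z(\zeta;o_tQ_t\mid X)\le I_Z(\zeta;Q_{t-1}\mid X)$. Since $x_t$ is fresh, $I_Z(\zeta;Q_{t-1})=\chi_{t-1}$. The chain rule therefore yields
$$I_Z(\zeta;o_tQ_t)-\chi_{t-1}\le I_Z(X;o_tQ_t)-I_Z(X;Q_{t-1}).$$

Let $\varrho_y$ be the state of $Q_{t-1}$ given $Z$ and $X=y$. Defer the measurements of the round and replace its $q$ calls one at a time. By (2), $\mathrm B(\Phi_y\varrho_y,\Phi_0\varrho_y)\le2q|y|$. The ensemble $(\Phi_0\varrho_X)$ has Holevo information at most $I_Z(X;Q_{t-1})$. Lemma 5.5 now gives
$$I_Z(\zeta;o_tQ_t)\le\chi_{t-1}+g_t,\qquad g_t=2\delta_t\sqrt{I_Z(X;Q_{t-1})}+\delta_t^2,\tag{7}$$
where $\delta_t^2=400\big(4q^2\mathbb E[X^2\mid Z]+N^{-2}\big)\log N$. Note that $\mathbb E\delta_t^2\le\delta^2$.

**Step 2: telescoping.** The pair $(x_t,X)$ has the same joint law with $(\zeta,C_{t-1},Q_{t-1},Y_j)$ as the pair $(x'_{j+1},f_\zeta(x'_{j+1}))$. By the chain rule,
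$$\mathbb EI_Z(X;Q_{t-1})=I(\zeta;Q_{t-1}\mid C_{t-1},Y_j)-I(\zeta;Q_{t-1}\mid C_{t-1},Y_{j+1}).$$
The average of the right side over $t$ is $\alpha_j$. In particular $\alpha_j\ge0$. By Cauchy–Schwarz,
$$\frac1T\sum_{t=1}^T\mathbb Eg_t\le2\delta\sqrt{\alpha_j}+\delta^2.\tag{8}$$

Take expectations in (7) and add $I(\zeta;C_{t-1}\mid Y_j)$ to both sides. This shows that $I(\zeta;C_tQ_t\mid Y_j)$ grows by at most $\mathbb Eg_t$ in round $t$. Since $I(\zeta;Y_j)\le j\log N$, we obtain for every $j$
$$I(\zeta;C_tQ_t)\le j\log N+T\big(2\delta\sqrt{\alpha_j}+\delta^2\big).\tag{9}$$

**Step 3: the number of qubits.** We have $\sum_{j<m}\alpha_j\le\kappa_0\le M$. Hence some $j<m$ has $\alpha_j\le M/m$.

**Step 4: the coherence time.** Let $\pi_t\in\{0,\dots,\tau-1\}$ be the time since the last reset, and put $U_t=(\tau-\pi_t)\chi_t$. At a reset, $\chi_t=0$. So in every case
$$U_t=(\tau-\pi_{t-1}-1)\chi_t.$$
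The prefactor is nonnegative and determined by $Z$. By the chain rule and (7), $\mathbb E[\chi_t\mid Z]\le\chi_{t-1}+g_t$. Thus
$$\mathbb EU_t\le\mathbb EU_{t-1}-\mathbb E\chi_{t-1}+\tau\,\mathbb Eg_t.$$
Sum over $t$, using $U_0=0\le U_T$ and (8). For every $j$,
$$\kappa_j\le\tau\big(2\delta\sqrt{\alpha_j}+\delta^2\big).\tag{10}$$

We claim that some $j<m$ has $\sqrt{\alpha_j}\le\delta+6\tau\delta/m$. We may assume that $\alpha_j>\delta^2$ for all $j<m$. With $A=3\tau\delta$, (10) then gives $0<\kappa_j\le A\sqrt{\alpha_j}$ for these $j$.

Since $\alpha_0\le\kappa_0$, it follows that $\kappa_0\le A^2$. For $j+1<m$,
$$\frac1{\kappa_{j+1}}-\frac1{\kappa_j}=\frac{\alpha_j}{\kappa_j\kappa_{j+1}}\ge\frac{\alpha_j}{\kappa_j^2}\ge\frac1{A^2}.$$
Therefore $\kappa_i\le A^2/(i+1)$ for $i=\lfloor m/2\rfloor$. Some $j\in\{i,\dots,m-1\}$ then has $\alpha_j\le\kappa_i/(m-i)\le4A^2/m^2$. This proves the claim.

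Inserting the better of Steps 3 and 4 into (9) proves the proposition. ∎

### C.3 PROOF OF THEOREM 5.2, PART 1

Fix $D$ with $\lambda_D>0$. We use only three properties of $\psi_1,\dots,\psi_D$: they are orthonormal, they are bounded by $\bar\psi$, and $\|f\|_{\mathcal H_k}\le\|f\|_{L_2}/\sqrt{\lambda_D}$ on their span.

**The prior.** For $\zeta$ uniform on $\{\pm1\}^D$, let
$$f_\zeta=\frac\epsilon{\sqrt D}\sum_{i\le D}\zeta_i\psi_i,\qquad\epsilon=\frac{c_2\min\{T\sqrt{\lambda_D},\Gamma(D)\}}{qT\ell}.$$
Here $c_2\le\min\{S,1/(4\sqrt{\bar k})\}$ is a small constant. Then $\|f_\zeta\|_{\mathcal H_k}\le S$ and $|f_\zeta|\le\frac14$. We show that the average regret is at least $T\epsilon/(7\bar\psi)-1$. Since $\bar\psi\ge1$, we may assume $T\epsilon\ge1$.

Let $N=T^3$. In the oracles only, round $f_\zeta$ toward zero to a multiple of $1/N$. By (2), the law of the record changes by at most $2qT/N$ in total variation, so the expected regret changes by at most $1$. We work with the rounded oracles, to which Proposition 5.4 applies.

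**The information is small.** Put $c_1=1/(72\bar\psi^2)$ and $m=\lceil c_1D/\log N\rceil$. Then $(m-1)\log N\le c_1D$. We also have $T\delta\le90c_2\Gamma(D)/\sqrt\ell$, which bounds the remaining terms as follows.

- Since $\Gamma(D)^2\le DT$, we have $T\delta^2=O(c_2^2D)$.
- If $D/M\ge T/\tau$, then $\Gamma(D)\le D\sqrt{2D/M}$, so $T\delta\sqrt{M/m}=O(c_2D/\sqrt{c_1})$.
- Otherwise $\Gamma(D)\le D\sqrt{2T/\tau}$, so $T\tau\delta^2/m=O(c_2^2D/c_1)$.

For small enough $c_2$, Proposition 5.4 therefore gives
$$I(\zeta;C_tQ_t)\le\frac D{24\bar\psi^2}\qquad\text{for all }t\le T.\tag{11}$$

**Small information forces regret.** Let $s_t=1$ if $a_t=1$, and $s_t=-1$ otherwise. The regret of round $t$ is $\frac12(|f_\zeta(x_t)|-s_tf_\zeta(x_t))$. By Khintchine's inequality and $\sum_i\psi_i^2\le\bar\psi^2D$,
$$\mathbb E|f_\zeta(x_t)|\ge\frac\epsilon{\sqrt{3D}}\int\Big(\sum_i\psi_i^2\Big)^{1/2}d\nu\ge\frac\epsilon{\sqrt3\,\bar\psi}.\tag{12}$$

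Condition on the seed and the past contexts, which are independent of $\zeta$. The past outcomes and $Q_{t-1}$ then form a finite-dimensional system in a state $\rho_\zeta$. Let $\chi$ be its Holevo information, and restrict all operators to the support of $\bar\rho$.

The arm is chosen before any call in round $t$. So the conditional mean of $s_t$ given $\zeta$ and $x_t=x$ is $\operatorname{Tr}\rho_\zeta J_x$, for a Hermitian $J_x$ with $\|J_x\|\le1$. Put $H_i=\int\psi_i(x)J_x\,d\nu(x)$ and $H_\zeta=\sum_i\zeta_iH_i$. Bessel's inequality, applied to $x\mapsto J_xv$ for each vector $v$, gives $\sum_iH_i^2\preceq I$.

For $u>0$, the Gibbs variational principle, Jensen's inequality and (T2) give
$$u\,\mathbb E\operatorname{Tr}\rho_\zeta H_\zeta\le\chi+\log\mathbb E\operatorname{Tr}\exp(\log\bar\rho+uH_\zeta)\le\chi+\frac{u^2}2.$$
Thus $\mathbb E\operatorname{Tr}\rho_\zeta H_\zeta\le\sqrt{2\chi}$. Removing the conditioning and using (11),
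$$\mathbb E\,s_tf_\zeta(x_t)\le\epsilon\sqrt{\frac{2I(\zeta;C_{t-1}Q_{t-1})}D}\le\frac\epsilon{2\sqrt3\,\bar\psi}.$$
With (12), each round has expected regret at least $\epsilon/(7\bar\psi)$. Summing over rounds and maximizing over $D$ completes the proof. ∎

### C.4 PROOF OF COROLLARY 5.3

In the first case, $\Gamma(D)$ increases and $TD^{-\beta/2}$ decreases. Up to constants, they cross at
$$D_*=\max\Big\{T^{\frac1{\beta+1}},\ \min\big\{(T\tau)^{\frac1{\beta+2}},\ (T^2M)^{\frac1{\beta+3}}\big\}\Big\}.$$
Hence $\Psi\asymp TD_*^{-\beta/2}$, which is the stated rate.

For the Matérn kernel, $\lambda_n=O(n^{-\beta})$ [Santin and Schaback, 2016], and this suffices for the upper bound. The RKHS is the Sobolev space $H^{s+d/2}([0,1]^d)$ with an equivalent norm [Wendland, 2004]. The first $D$ real Fourier modes are orthonormal and bounded by $\sqrt2$. Their frequencies are $O(D^{1/d})$, so $\|f\|_{\mathcal H_k}=O(D^{\beta/2})\|f\|_{L_2}$ on their span. Section C.3 applies to them with $\lambda_D$ replaced by a constant multiple of $D^{-\beta}$.

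In the second case, $D=1$ gives $\Psi=\Omega(\sqrt{T/\tau})$. Once $D$ exceeds a suitable power of $\log T$, we have $T\sqrt{\lambda_D}\le1$, so $\Psi=\widetilde O(\sqrt{T/\tau})$.

In the third case, $\psi_i(x)=\sqrt d\,x_i$ and $\lambda_i=1/d$ for $i\le d$. Since $\Gamma(d)\le\sqrt{dT}\le T/\sqrt d$, we have $\Psi=\Gamma(d)$. ∎
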